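# THE PRICE OF ASYMMETRY AND ADAPTATION IN VARIABLE METRIC SUBGRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper studies the subgradient algorithm with a variable matrix that is bounded and uniformly positive definite, but need not be symmetric. For Lipschitz convex functions with bounded level sets, it determines how large a constant step may be, how fast the matrix may change, and how many iterations a given accuracy requires. The three conditions are sharp in the worst case over all dimensions, up to constant factors. They depend on the angle $\varphi$ of the numerical range of the matrices, and the resulting rate after $T$ iterations is $T^{-1/2+\varphi/\pi}$. The method also proves convergence of a projected form of Uryas'ev's adaptive algorithm on nonsmooth convex functions, and it extends to stochastic weakly convex problems.

## 1. INTRODUCTION

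A variable metric algorithm multiplies the subgradient by a matrix that is corrected during the run. The classical nonsmooth examples are the space dilation algorithms [2]. Uryas'ev [1] proposed to correct the matrix by a second gradient process. His cheapest rule needs one subgradient per iteration and produces nonsymmetric matrices. In [1] this rule is analyzed only for smooth functions, as is the related online scaling method [3]. For nonsmooth functions [1] uses inner loops, and it introduces symmetric matrices to save memory.

This leaves a basic question: what must the matrices satisfy for the plain iteration to minimize a nonsmooth function? For smooth functions and small steps, boundedness and uniform positivity suffice. We show that two more quantities matter in the nonsmooth case, the asymmetry of the matrices and their change per iteration, and we find the exact cost of both. For example, a constant matrix that turns every vector by at most one degree can lower the dimension-free exponent from $1/2$ to $1/2-1/180$.

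For symmetric matrices one can use the distance to a solution in the current metric, usually with monotone or summable changes of the metric [4], [5]. When the iterates stay bounded, that argument also gives the symmetric case of our Theorem 1 for the largest admissible step. In this case our main contribution is the converse, Theorem 2. Failures caused by a rapidly changing metric are known in online and stochastic problems [6]. Weakly convex problems are treated in [7] for the unit matrix and in [8] for adaptive diagonal matrices. These arguments all rely on symmetry.

The closest nonsymmetric results concern the Frank–Wolfe method for variational inequalities [9], [10]. For a constant matrix, a constant step and a positively homogeneous function, our iteration started at the origin is a rescaling of that method with a linear operator. The paper [11] reports a companion result: for strongly monotone operators, the worst-case Frank–Wolfe rate over all dimensions is a power that depends on the operator's constants. We know this result only from that report, and we claim no priority for the appearance of such an exponent. Our subject is general convex and weakly convex functions, with matrices that change arbitrarily subject to a bound on their speed.

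The proofs use several known ideas. Adding subgradient inequalities with convolution weights is the multiplier method of Zames and Falb [12]. Lemma 1 is an inequality of sharp Gårding type [13], which we prove directly to obtain constants independent of the dimension. Circulant cycles serve as counterexamples in [14], and one block in Theorem 3 modifies the maximum function of [15].

## 2. ESSENCE OF THE APPROACH

We consider the problem

$$f(x)\to\min_{x\in R^n} \tag{1}$$

with optimal value $f^*$, and the algorithm

$$x^{s+1}=x^s-\rho_sH^sg^s,\qquad g^s\in\partial f(x^s),\qquad s=0,1,\dots \tag{2}$$

The rule of [1] that needs no additional subgradients is

$$H^{s+1}=H^s+\lambda_s\,g^{s+1}(g^s)^T. \tag{3}$$

Our estimates do not depend on how the matrices are generated. Fix $0\le\varphi<\pi/2$ and $\kappa>1$. Denote by $\mathcal H(\varphi,\kappa)$ the set of real matrices $H$ such that, for all complex vectors $w$,

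$$\kappa^{-1}|w|^2\le \operatorname{Re}w^*Hw\le\kappa|w|^2,\qquad |\operatorname{Im}w^*Hw|\le\tan\varphi\,\operatorname{Re}w^*Hw. \tag{4}$$

We express the second condition by saying that $H$ has angle at most $\varphi$. Angle zero means symmetry, and the condition is preserved when $H$ is replaced by $B^THB$. The set $\mathcal H(\varphi,\kappa)$ is convex and compact. Every bounded, uniformly positive definite family of matrices lies in such a set.

We assume that

$$H^s\in\mathcal H(\varphi,\kappa),\qquad \|H^{s+1}-H^s\|\le\delta, \tag{5}$$

where the norm is the operator norm, and we put

$$\alpha=2\varphi/\pi,\qquad \beta=1-\alpha. \tag{6}$$

The letters $c,C$, with or without indices, denote positive constants that depend only on $\varphi$ and $\kappa$.

For $H\in\mathcal H(\varphi,\kappa)$ we have $\|H\|\le\kappa/\cos\varphi$. The substitution $w=Hw'$ shows that $Q=H^{-1}$ has angle at most $\varphi$, that $\|Q\|\le\kappa$, and that $\operatorname{Re}w^*Qw\ge c|w|^2$. Under (5), consecutive inverses differ by at most $\kappa^2\delta$.

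The usual distance argument fails for (2) because the skew part of $H^s$ contributes a first-order term of unknown sign. Instead, we add the subgradient inequalities between all pairs of points in a block of $m$ iterations, with the weights of a fractional sum of order $\beta$. Such a sum shifts the phase of each frequency by at most $\beta\pi/2=\pi/2-\varphi$. The matrix shifts it by at most $\varphi$, so the resulting quadratic form is nonnegative. The diagonal terms of the form leave an error of order $\rho m^\alpha$.

The two angles add up to exactly $\pi/2$, so there is no angular reserve to absorb changes of the matrix. The main step is to show that positivity nevertheless survives when $\delta m$ is small.

## 3. CONVERGENCE FOR CONVEX FUNCTIONS

**THEOREM 1** *Let $f:R^n\to R$ be convex with Lipschitz constant $L$ and a minimum point $x^*$. Let $\Delta>0$ and $R>0$ satisfy*

$$f(x^0)-f^*\le\Delta,\qquad |x-x^*|\le R\ \text{ whenever }\ f(x)-f^*\le\Delta. \tag{7}$$

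*Let $\rho_s=\rho>0$ and let (5) hold. Take $0<\varepsilon\le\Delta/(LR)$ and put $N=\varepsilon^{-2/\beta}$. There are constants $c,C$ such that, if*

$$\delta\le\frac cN,\qquad \rho\le\frac{cR}{L\varepsilon N},\qquad s\ge\frac{CR}{L\rho\varepsilon}, \tag{8}$$

*then:*

1) $\min_{j\le s}f(x^j)-f^*\le\varepsilon LR$;

2) *if $\varphi>0$, also $f(x^s)-f^*\le\varepsilon LR$.*

**PROOF** For an integer $m\ge1$ put $\mu=m^{-\beta}$ and define weights $k_u$ by

$$\sum_{u\ge0}k_u\zeta^u=\frac1{\mu+(1-\zeta)^\beta}.$$

These weights are positive, decreasing and summable, and

$$k_u\le C(u+1)^{-\alpha}\quad(u\ge0),\qquad k_u\ge c\,m^{-\alpha}\quad(0\le u\le m). \tag{9}$$

For $\beta=1$ this is clear from $k_u=(1+\mu)^{-u-1}$. For $\beta<1$ we use the classical formula (see [16]), valid for $\operatorname{Re}p>0$,

$$\frac1{\mu+p^\beta}=\int_0^\infty\frac{\nu(r)\,dr}{r+p},\qquad \nu(r)=\frac{r^\beta\sin\pi\beta}{\pi\,|\mu+r^\beta e^{\mathrm i\pi\beta}|^2}.$$

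It gives $k_u=\int_0^\infty\nu(r)(1+r)^{-u-1}dr$. The inequality $\nu(r)\le Cr^{-\beta}$ gives the upper bound in (9). The inequality $\nu(r)\ge cr^{-\beta}$ on $[1/m,2/m]$ gives the lower bound. Finally, $\sum k_u=1/\mu$.

For sequences of vectors, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the scalar product and norm of $\ell^2$.

**LEMMA 1** *There is a constant $c_0\le1$ with the following property. Let (5) hold for all integers $s$, and let $\delta m\le c_0$. Let $g^i$ be arbitrary vectors that vanish outside $0\le i\le m$. Put $v^i=\sum_{j\le i}k_{i-j}H^jg^j$ and $G=\sum_ig^i$. Then*

$$(g,v)\ge c\left(\mu\|v\|^2+m^{-\alpha}|G|^2\right). \tag{10}$$

**PROOF** We use the Fourier transform $\sum_jv^j\zeta^j$ with $\zeta=e^{-\mathrm i\omega}$. Let $D$ be the convolution operator with symbol $(1-\zeta)^\beta$. Let $Q$ multiply the $i$th term of a sequence by $Q^i=(H^i)^{-1}$. Then $g=Q(\mu+D)v$, and so

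$$(g,v)\ge c\mu\|v\|^2+(QDv,v).$$

We claim that

$$(QDv,v)\ge-C\delta^\beta\|v\|^2. \tag{11}$$

If $\beta=1$, the matrices are symmetric, and (11) follows by summing

$$2\langle Q^i(v^i-v^{i-1}),v^i\rangle\ge\langle Q^iv^i,v^i\rangle-\langle Q^iv^{i-1},v^{i-1}\rangle.$$

Let $\beta<1$ and put $\psi=\beta\pi/2$. Define a $2\pi$-periodic function $\sigma\ge0$ by

$$\sigma(\omega)^2=\left(2\sin\frac\omega2\right)^\beta\,\frac{\sin\big(\beta(\pi-\omega/2)\big)}{\sin\beta\pi},\qquad 0<\omega<2\pi.$$

On this interval $1-\zeta=2\sin(\omega/2)\,e^{\mathrm i(\pi-\omega)/2}$. Hence

$$(1-\zeta)^\beta=e^{\mathrm i\psi}\sigma(\omega)^2+e^{-\mathrm i\psi}\sigma(-\omega)^2.$$

The function $\sigma$ is smooth on $(0,2\pi)$. Just to the right of zero it is $\omega^{\beta/2}$ times a smooth function. Just to the left it is $|\omega|^{(1+\beta)/2}$ times a smooth function. Therefore $|\sigma^{(p)}(\omega)|\le C|\omega|^{\beta/2-p}$ for $0<|\omega|\le\pi$ and $0\le p\le3$.

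Take real smooth periodic functions $\chi_l$, $l\ge0$, with $\sum\chi_l^2=1$ for $0<|\omega|\le\pi$. Choose them supported, within $[-\pi,\pi]$, in $2^{-l-1}\le|\omega|\le2^{-l+2}$, with $|\chi_l^{(p)}|\le C2^{lp}$ for $p\le3$. Let $U_{l,\pm}$ be the self-adjoint convolution operator with symbol $\chi_l(\omega)\sigma(\pm\omega)$. Then

$$D=\sum_{l\ge0}\left(e^{\mathrm i\psi}U_{l,+}^2+e^{-\mathrm i\psi}U_{l,-}^2\right).$$

By three integrations by parts, the kernel $t_j$ of $U=U_{l,\pm}$ satisfies

$$|t_j|\le C\,2^{-l\beta/2}\,2^{-l}(1+2^{-l}|j|)^{-3}.$$

Consequently $\|U\|\le C2^{-l\beta/2}$, so the series for $D$ converges in norm. Also

$$\|UQ^T-Q^TU\|\le\sum_j|t_j|\min(\kappa^2\delta|j|,2\kappa)\le C\,2^{-l\beta/2}\min(2^l\delta,1).$$

Now write

$$(QU^2v,v)=(QUv,Uv)+\big(Uv,(UQ^T-Q^TU)v\big).$$

The first term lies in the sector $|\arg z|\le\varphi$. Since $\varphi+\psi=\pi/2$, its product with $e^{\pm\mathrm i\psi}$ has nonnegative real part. The absolute values of the second terms add up to at most

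$$C\sum_l2^{-l\beta}\min(2^l\delta,1)\,\|v\|^2\le C\delta^\beta\|v\|^2.$$

This proves (11). Since $\delta^\beta\le c_0^\beta\mu$, a small $c_0$ gives $(g,v)\ge c\mu\|v\|^2$.

It remains to estimate $G$. Let $\tau_i$ equal one on $[0,m]$, vanish outside $(-m,2m)$, and be linear in between. For a unit vector $e$ put $y^i=\tau_i(Q^i)^Te$. Then $\langle G,e\rangle=((\mu+D)v,y)$. The sequence $y$ has norm at most $Cm^{1/2}$, and its first difference has norm at most $Cm^{-1/2}$. Since

$$|\mu+(1-\zeta)^\beta|\le\mu\,(2+m|1-\zeta|),$$

Parseval's identity gives $|G|\le C\mu m^{1/2}\|v\|$. Thus $m^{-\alpha}|G|^2\le C\mu\|v\|^2$. □

**LEMMA 2** *Let $\delta m\le c_0$. There are weights $\pi_1,\dots,\pi_m\ge c/m$ with sum one, and a constant $\theta\in(0,1]$ depending only on $\varphi$, with the following property. For every $a\ge0$ and every $y$ with $f(y)\le f(x^a)$,*

$$\sum_{u=1}^m\pi_uf(x^{a+u})\le f(x^a)-\theta\big(f(x^a)-f(y)\big)+\frac{C_1|x^a-y|^2}{\rho m}+C_1\rho L^2m^\alpha. \tag{12}$$

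**PROOF** We may take $a=0$. Only $H^0,\dots,H^m$ matter, and we extend this sequence by constants in both directions. Form $v$ and $G$ from $g^0,\dots,g^m$ as in Lemma 1. Put

$$F_i=f(x^i)-f^*,\qquad d_{ji}=F_j-F_i-\langle g^i,x^j-x^i\rangle.$$

Define $p_{0i}=k_i$, and $p_{ji}=k_{i-j}-k_{i-j+1}\ge0$ for $0<j<i$. For any sequence $z^j$, summation by parts gives

$$\sum_{0\le j<i}k_{i-j}(z^j-z^{j+1})=\sum_{0\le j<i}p_{ji}(z^j-z^i).$$

By (2),

$$\rho v^i=\rho k_0H^ig^i+\sum_{0\le j<i}k_{i-j}(x^j-x^{j+1}).$$

Multiply this by $g^i$, apply the summation formula first to $x^j$ and then to $F_j$, and sum over $0\le i\le m$. The result is the identity

$$\sum_{u=1}^mk_u(F_{m+1-u}-F_0)+\sum_{0\le j<i\le m}p_{ji}d_{ji}+\rho\,(g,v)=\rho k_0\sum_{i=0}^m\langle g^i,H^ig^i\rangle. \tag{13}$$

Convexity has not been used so far. It gives $d_{ji}\ge0$ and

$$d_{0i}\ge f(x^0)-f(y)-\langle g^i,x^0-y\rangle,\qquad 0\le i\le m.$$

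Since $d_{00}=0$ and $p_{0i}\ge k_m$, the second sum in (13) is at least

$$k_m(m+1)\big(f(x^0)-f(y)\big)-k_m\langle G,x^0-y\rangle.$$

By (9) and (10),

$$k_m\langle G,x^0-y\rangle-\rho\,(g,v)\le Cm^{-\alpha}|x^0-y|^2/\rho.$$

The right side of (13) is at most $C\rho L^2m$. Divide (13) by $K=k_1+\dots+k_m$, which lies between $cm^\beta$ and $Cm^\beta$. This gives (12) with $\pi_u=k_{m+1-u}/K$. □

**LEMMA 3** *Let $\varphi>0$, $a\le b$ and $\delta(b-a)\le c_0$. Then*

$$f(x^b)\le f(x^a)+C\rho L^2(b-a)^\alpha.$$

**PROOF** For $\Lambda>0$, let $j$ minimize $f(x^j)+\Lambda(b-j)^\alpha$ over $a\le j\le b$. Suppose that $m=b-j>0$. Then

$$f(x^{j+u})-f(x^j)\ge\Lambda\big(m^\alpha-(m-u)^\alpha\big)\ge0,\qquad 1\le u\le m.$$

Since $\pi_u\ge c/m$, the weighted mean of these differences is at least $c\Lambda m^\alpha\alpha/(1+\alpha)$. By (12) with $y=x^j$, it is at most $C_1\rho L^2m^\alpha$. For $\Lambda=C\rho L^2$ with large $C$ this is a contradiction. Hence $j=b$, which is the assertion. □

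We return to the theorem. After scaling, $L=R=1$. The level set in (7) contains a ball of radius $\Delta$, so $\Delta\le1$.

Suppose that $F_a\le E$, where $\varepsilon/2\le E\le\Delta$. Put

$$c_1=\frac\theta{4C_1},\qquad m=\left\lceil\left(\frac{4C_1}{\theta c_1E^2}\right)^{1/\beta}\right\rceil,\qquad t=c_1E\rho m.$$

We have $m\le CN$ and $Em\le C\varepsilon N$. Thus (8), with small $c$, ensures $\delta m\le c_0$ and $t\le1$.

Apply (12) with $y=x^a+t(x^*-x^a)$. Then $f(x^a)-f(y)\ge tF_a$ and $|x^a-y|\le t$. By the choice of $t$ and $m$, each of the last two terms of (12) is at most $\theta tE/4$. Hence some index $a'\in(a,a+m]$ satisfies

$$F_{a'}\le(1-\theta t/2)E.$$

Start from $a_0=0$ and $E_0=\Delta$, and repeat this construction with

$$E_{j+1}=\max\{\varepsilon/2,\ (1-\theta t_j/2)E_j\}.$$

As long as $E_{j+1}>\varepsilon/2$, we have

$$1/E_{j+1}\ge1/E_j+\theta c_1\rho m_j/2.$$

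So there is a first index $J$ with $E_J=\varepsilon/2$, and $\sum_{j\le J-2}m_j\le C/(\rho\varepsilon)$. Since $t_{J-1}\le1$, also $m_{J-1}\le C/(\rho\varepsilon)$. Therefore $a_J\le C/(\rho\varepsilon)$, which proves statement 1.

For $j\ge J$ we have $F_{a_j}\le\varepsilon/2$ and $a_{j+1}-a_j\le m_j\le CN$. If $\varphi>0$, Lemma 3 gives $F_s\le\varepsilon/2+C\rho N^\alpha$ for all $s\ge a_J$. By (8), $\rho N^\alpha\le c\varepsilon$. This proves statement 2. □

In particular, let $\delta\le1/T$ and $\rho=(R/L)\,T^{-1/2-\varphi/\pi}$. Taking $\varepsilon=CT^{-\beta/2}$, we obtain

$$\min_{s\le T}f(x^s)-f^*\le CLR\;T^{-1/2+\varphi/\pi}. \tag{14}$$

If this $\varepsilon$ exceeds $\Delta/(LR)$, then (14) is trivial. Statement 2 excludes $\varphi=0$; for the unit matrix, the last iterate is known to carry an additional logarithm [17].

## 4. NECESSITY OF THE CONDITIONS

In this section $L=R=1$. By an *example* we mean a convex function with Lipschitz constant one, together with a run of (2), such that (7) holds with $\Delta=f(x^0)-f^*$. The dimension may depend on the parameters.

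**THEOREM 2** *For every $\rho>0$ and $\delta\ge0$ there is an example with constant step $\rho$ and matrices satisfying (5) in which the run is periodic, $f$ is differentiable at every $x^s$, and*

$$f(x^s)-f^*\ge c\,\min\left\{1,\ \rho^{\beta/(1+\alpha)}+\delta^{\beta/2}\right\}\qquad\text{for all }s. \tag{15}$$

Note that $1/(\varepsilon N)=\varepsilon^{(1+\alpha)/\beta}$. So for small $\varepsilon$, if either of the first two conditions in (8) fails by a large constant factor, the accuracy $\varepsilon$ may never be reached. The third condition is also necessary: for $f(x)=2\varepsilon|x|$, $H^s=1$ and $x^0=1$, the error exceeds $\varepsilon$ while $s<1/(4\rho\varepsilon)$.

**PROOF** We first construct the run and then the function. Suppose that finitely many pairs $x^i,g^i$ and a point $y$ satisfy, for all $i,j$,

$$|g^i|\le1,\quad |x^i|,|y|\le\tfrac14,\quad \langle g^i,x^j-x^i\rangle\le0,\quad \langle g^i,x^i-y\rangle\ge\epsilon_0>0. \tag{16}$$

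Put

$$f(x)=\max\left\{\max_i\langle g^i,x-x^i\rangle,\ |x|-\tfrac12\right\}. \tag{17}$$

Then $f(x^i)=0$ and $g^i\in\partial f(x^i)$. The set $\{f\le0\}$ has diameter at most one, and $f^*\le f(y)\le-\epsilon_0/2$. If the third inequality in (16) is strict for $j\ne i$, then $f$ is differentiable at each $x^i$.

**LEMMA 4** *For every integer $M\ge2$ there is an $M\times M$ matrix $A$ with symmetric part $I$ and angle at most $\varphi$, and there are $M$-periodic sequences $g_i,z_i,\xi_i$ with $z_{i+1}=z_i-Ag_i$, such that:*

a) *$|g_i|\le1/2$ and $|z_i|\le C_2M^{(1+\alpha)/2}$, and the $g_i$ sum to zero over a period;*

b) *$\langle g_i,z_j-z_i\rangle<0$ for $j\not\equiv i \pmod M$;*

c) *$\langle g_i,z_i\rangle=\gamma$ for all $i$, where $\gamma\ge cM^\alpha$;*

d) *$\langle\xi_i,g_i\rangle=1$, $|\xi_i|\le CM^{\beta/2}$ and $|\xi_{i+1}-\xi_i|\le CM^{\beta/2-1}$;*

e) *for each $j$, some convex combination $\bar g$ of the $g_i$ satisfies $|\bar g|\le CM^{-\beta/2}$ and $\langle\bar g,z_j\rangle\ge\gamma/2$.*

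**PROOF** Write $(1-\zeta)^{-\alpha}=\sum b_l\zeta^l$. Then $b_0=1$, and the $b_l$ are nonnegative and nonincreasing. For $j\ge1$,

$$j^\alpha\le\sum_{l<j}b_l=\prod_{l=1}^{j-1}\left(1+\frac\alpha l\right)\le Cj^\alpha,\qquad b_j=\frac\alpha j\sum_{l<j}b_l. \tag{18}$$

Put $r=1-1/M$ and

$$w_j=\sum_{l\ge0}b_{j+lM}\,r^{j+lM},\qquad 0\le j<M.$$

These numbers are nonincreasing, and $w_1<w_0\le1+w_{M-1}$. Their sum is $M^\alpha$, so their mean is $\bar w=M^{-\beta}$.

Let $W$ be the circulant matrix with entries $W_{ij}=w_{(j-i)\bmod M}$. It is normal, with eigenvalues $(1-r\zeta)^{-\alpha}$ for $\zeta^M=1$. Hence it is positive definite and has angle at most $\varphi$. Let $e_i$ be the coordinate vectors and $\mathbf 1$ their sum. Define

$$V=\left(\frac{W+W^T}2\right)^{1/2},\qquad A=V^{-1}WV^{-1},\qquad g_i=\tfrac12V(e_i-\mathbf 1/M).$$

The matrix $A$ has the required properties, and

$$\langle g_i,Ag_j\rangle=(W_{ij}-\bar w)/4.$$

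In particular $|g_i|^2=(w_0-\bar w)/4\le1/4$. For any set $S$ of distinct residues,

$$\Big|\sum_{i\in S}g_i\Big|^2\le|S|\,M^\alpha/4. \tag{19}$$

Since $\sum g_i=0$, the recursion for $z_i$ is periodic. We choose its solution with mean zero. Then (19) gives a).

Put $P_j=\sum_{l<j}(w_l-\bar w)$ for $0\le j\le M$. Then

$$\langle g_i,z_i-z_{i+j}\rangle=P_j/4.$$

The sequence $P_j$ is concave, with $P_0=P_M=0$ and $P_1>0$. This gives b).

Let $\bar P$ be the mean of $P_0,\dots,P_{M-1}$. Averaging over $j$ gives $\gamma=\bar P/4$, and concavity gives $\bar P\ge\frac12\max_jP_j$. Since $r^l\ge1/3$ for $l<M$, (18) implies

$$P_j\ge j^\alpha\left(\tfrac13-(j/M)^\beta\right),\qquad 1\le j\le M.$$

For large $M$, take $j=\lfloor6^{-1/\beta}M\rfloor$. For the finitely many other $M$, use $P_1>0$. This proves c).

Let $a_i$ be the vector whose $l$th component is $\cos(2\pi(l-i)/M)$. It is orthogonal to $\mathbf 1$. It is an eigenvector of $V^2$ with eigenvalue

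$$\operatorname{Re}\,(1-re^{2\pi\mathrm i/M})^{-\alpha}\ge(M/8)^\alpha\cos\varphi.$$

Moreover $|a_i|\le M^{1/2}$ and $|a_{i+1}-a_i|\le2\pi M^{-1/2}$. Hence $\xi_i=2V^{-1}a_i$ satisfies d).

Finally, $\langle g_{j+l},z_j\rangle=\gamma-P_{M-l}/4$ and $P_{M-l}\le l\bar w$. So this scalar product is at least $\gamma/2$ for $0\le l\le cM$, with a small $c<1$. By (19), the mean of these vectors $g_{j+l}$ satisfies e). □

We first obtain the term with $\rho$. Choose a constant $\bar\rho\le1/2$ with $2C_2\bar\rho\le1/4$. For $\rho\le\bar\rho$, take the largest integer $M$ such that

$$C_2\,\rho\,M^{(1+\alpha)/2}\le1/4. \tag{20}$$

Then $M\ge2$. Put $H^i=A$, $x^i=\rho z_i$, $g^i=g_i$ and $y=0$. Conditions (16) hold with

$$\epsilon_0=\rho\gamma\ge c\rho^{\beta/(1+\alpha)}.$$

For $\rho>\bar\rho$, take $f(x)=|x|$ on the line, $H^s=1$ and $x^0=\bar\rho/2$. This run has period two and error at least $\bar\rho/2$.

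Next we obtain the term with $\delta$. We may assume $0<\delta\le1$. Put $M=\lceil2/\delta\rceil$. If (20) fails, then $\rho^{\beta/(1+\alpha)}\ge c\delta^{\beta/2}$, and the preceding example suffices.

If (20) holds, add one coordinate with unit vector $u$. With $\eta=c_2M^{-\beta/2}$, put

$$x^i=\rho z_i,\qquad g^i=g_i+\eta u,\qquad B_i=I-\eta\,u\,\xi_i^T,\qquad H^i=B_i^T(A\oplus1)B_i.$$

The matrix $H^i$ has angle at most $\varphi$ and symmetric part $B_i^TB_i$. By d), $\|B_i-I\|\le Cc_2$ and $\|B_{i+1}-B_i\|\le Cc_2/M$. So (5) holds for small $c_2$.

Also $B_ig^i=g_i$, and $B_i^T$ fixes every vector orthogonal to $u$. Hence $H^ig^i=Ag_i$, and the points $x^i$ form a run of (2). Conditions (16) hold with $y=-u/4$ and $\epsilon_0=\eta/4\ge c\delta^{\beta/2}$.

The worse of the two examples gives (15). □

In the second example every subgradient of the run has the same component $\eta u$, so $-u$ is a common descent direction. A slow change of the matrix is enough to hide this direction forever.

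Variable steps fixed in advance, of size at most $R/L$, do not improve the exponent in (14).

**THEOREM 3** *Let $\varphi>0$ and $T\ge1$, and let $\rho_0,\dots,\rho_{T-1}\in[0,1]$ be given. There is an example with these steps, a constant matrix in $\mathcal H(\varphi,\kappa)$, and a suitable choice of subgradients, in which*

$$f(x^s)-f^*\ge c\,T^{-1/2+\varphi/\pi},\qquad 0\le s\le T.$$

**PROOF** Put $\rho_T=0$ and $h=T^{-(1+\alpha)/2}$, and let $c_3$ be a small constant. The space will be an orthogonal sum of blocks, and the matrix will be block diagonal. Each step acts in one block, chosen according to the size of $\rho_s$. It suffices to verify (16).

Block zero serves the steps with $\rho_s\le h$. For $0\le i,j\le T$, let $W_{ij}=b_{j-i}$ if $j\ge i$, and $W_{ij}=0$ otherwise. Then

$$w^*Ww=\frac1{2\pi}\int_0^{2\pi}(1-\zeta)^{-\alpha}\Big|\sum_jw_j\zeta^{-j}\Big|^2d\omega$$

for every complex vector $w$. So $W$ is positive definite with angle at most $\varphi$. Define $V$ and $A$ from $W$ as before, and put $\tilde g_i=Ve_i$ and $Z=\sum_i\tilde g_i$. Then

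$$\langle\tilde g_i,A\tilde g_j\rangle=W_{ij},\qquad \langle\tilde g_i,\tilde g_j\rangle\ge b_T/2.$$

By (18), $|Z|\le CT^{(1+\alpha)/2}$ and $\langle\tilde g_i,Z\rangle\ge cT^\alpha$.

Start this block at zero, and take $g^s=c_3\tilde g_s$ whenever $\rho_s\le h$. Since $W$ is triangular with nonnegative entries, these indices satisfy $\langle g^s,x^s\rangle=0$ and $\langle g^s,x^j\rangle\le0$ for all $j$. The component of $x^j$ in this block has norm at most $Cc_3h|Z|\le Cc_3$. With $y=-Z/(8|Z|)$ we get

$$\langle g^s,x^s-y\rangle\ge cT^{-\beta/2}.$$

For each $j\ge1$ with $h_j=2^{j-1}h<1$, block $j$ serves the steps with $h_j<\rho_s\le2h_j$. It carries the cycle of Lemma 4 with period

$$M_j=2+\lfloor T2^{-j/\alpha}\rfloor,$$

and it starts at $c_3h_jz_0$. When its current component is $c_3h_jz_i$, we take $g^s=(c_3h_j/\rho_s)g_i$. This moves the component to $c_3h_jz_{i+1}$. The third inequality of (16) follows from b), and c) gives

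$$\langle g^s,x^s-y\rangle\ge ch_jM_j^\alpha\ge chT^\alpha=cT^{-\beta/2}.$$

By a), the component in block $j$ has norm at most $Cc_3\big(h_j+2^{-j\beta/(2\alpha)}\big)$. The sum of these bounds over $j$ is at most $Cc_3$. For small $c_3$, all conditions (16) hold with $\epsilon_0=cT^{-\beta/2}$. □

## 5. ALGORITHM WITH ADAPTIVE MATRICES

We now return to rule (3). Let $\Pi$ denote the projection onto $\mathcal H(\varphi,\kappa)$ in the Frobenius norm, and let $\lambda_s\ge0$.

**ALGORITHM 1**

**STEP I** Put $s=0$ and $H^0=I$. Choose $x^0$ and $g^0\in\partial f(x^0)$.

**STEP II** Put $x^{s+1}=x^s-\rho_sH^sg^s$ and compute $g^{s+1}\in\partial f(x^{s+1})$.

**STEP III** Put $H^{s+1}=\Pi\big(H^s+\lambda_sg^{s+1}(g^s)^T\big)$.

**STEP IV** Increase $s$ by one and go to Step II.

The projection is nonexpansive, so $\|H^{s+1}-H^s\|\le\lambda_sL^2$. The next theorem therefore covers Algorithm 1 whenever $\lambda_s\to0$. No relation between $\lambda_s$ and $\rho_s$ is required.

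**THEOREM 4** *Let $f$ be convex with Lipschitz constant $L$ and a nonempty bounded set of minimum points. In (2), let $H^s\in\mathcal H(\varphi,\kappa)$, $\rho_s>0$, and*

$$\|H^{s+1}-H^s\|\to0,\qquad \rho_s\to0,\qquad \sum\rho_s=\infty,\qquad \rho_{s+1}/\rho_s\to1.$$

*Then:*

1) *$f(x^s)\to f^*$;*

2) *if $\varphi>0$, $\rho_s=\rho_0(s+1)^{-p}$ with $0<p<1$, and $\|H^{s+1}-H^s\|=O(s^{-q})$ with $q>0$, then*

$$f(x^s)-f^*=O(s^{-r}),\qquad r=\min\left\{1-p,\ \frac{p\beta}{1+\alpha},\ \frac{q\beta}2\right\}.$$

**PROOF** On a block of iterations starting at $a$, we regard (2) as having the constant step $\rho_a$ and the matrices $(\rho_j/\rho_a)H^j$. For fixed $m$ and large $a$, these matrices lie in $\mathcal H(\varphi,2\kappa)$ for $a\le j\le a+m$, and their increments tend to zero. So Lemma 2 applies.

Fix $\varepsilon>0$ and a minimum point $x^*$. The level sets are bounded. By convexity, there is $\eta>0$ such that $F_a\ge\eta|x^a-x^*|$ whenever $F_a\ge\varepsilon$. In that case also $|x^a-x^*|\ge\varepsilon/L$.

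Choose $m$ so that $C_1L^2m^{-\beta}\le\theta^2\eta^2/(8C_1)$. If $F_a\ge\varepsilon$ and $a$ is large, take $y$ on the segment $[x^a,x^*]$ at distance $\theta\eta\rho_am/(2C_1)$ from $x^a$. By (12), some $a'\in(a,a+m]$ satisfies

$$F_{a'}\le F_a-\theta^2\eta^2\rho_am/(8C_1).$$

If $F_a<\varepsilon$, put $a'=a+1$. Then $F_{a'}\le\varepsilon+CL^2\rho_a$.

Repeating this gives indices $a_j$ with gaps at most $m$, and $\sum\rho_{a_j}=\infty$. Hence $F_{a_j}<\varepsilon$ infinitely often, and $\limsup F_{a_j}\le\varepsilon$. Between consecutive indices $F_s$ changes by $O(m\rho_{a_j})$, which tends to zero. Since $\varepsilon$ is arbitrary, statement 1 follows.

For statement 2, fix $\Delta>\sup_sF_s$ and the corresponding $R$. Apply Theorem 1 to the iterations from $\lfloor s/2\rfloor$ to $s$, continued with a constant matrix. The step has order $s^{-p}$, and $\delta=O(s^{-q}+s^{-1})$. Also

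$$r\le\min\{1-p,\ p\beta/(1+\alpha)\}\le\beta/2.$$

Therefore all three conditions (8) hold for large $s$ when $\varepsilon$ is a sufficiently large multiple of $s^{-r}$. □

For $\varphi>0$, the choice $\lambda_s=O(1/s)$ and $p=1/2+\varphi/\pi$ gives Algorithm 1 the rate $O(s^{-1/2+\varphi/\pi})$ at the last iterate. The examples of Section 4 use general admissible matrices. We do not claim that rule (3) itself produces them.

## 6. CONVERGENCE FOR WEAKLY CONVEX FUNCTIONS

Lemma 1 holds for arbitrary vectors $g^i$. This allows random subgradients, and matrices $H^s$ that depend on the current $g^s$, as they do in (3).

Let $f+\frac\ell2|\cdot|^2$ be convex for some $\ell>0$. Then $g\in\partial f(x)$ means that

$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac\ell2|y-x|^2\qquad\text{for all }y.$$

Following [7], we measure stationarity by the norm of the gradient of the Moreau envelope:

$$\Gamma(x)=2\ell\,|x-\hat x|,\qquad \hat x=\arg\min_y\left\{f(y)+\ell|y-x|^2\right\}.$$

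The vector $2\ell(x-\hat x)$ belongs to $\partial f(\hat x)$.

**THEOREM 5** *Let $f$ be as above, with Lipschitz constant $L$ and $f^*=\inf f>-\infty$. Let $x^0$ be fixed and $x^{s+1}=x^s-\rho H^sg^s$ with $\rho>0$. Suppose that (5) holds with probability one and that*

$$E\,[g^s\mid x^0,\dots,x^s]\in\partial f(x^s),\qquad E|g^s|^2\le L^2.$$

*Then, for every $T\ge1$,*

$$\min_{s\le T}E\,\Gamma(x^s)^2\le C\left[\frac{f(x^0)-f^*}{\rho T}+L^2\left(\delta+\ell\rho+\frac1T\right)^\beta\right]. \tag{21}$$

*Conversely, let $L=\ell=1$, $\delta\le1$ and $\rho\le\bar\rho$. There is a convex function and a deterministic run satisfying these assumptions with $\Gamma(x^s)^2\ge c(\delta+\rho)^\beta$ for all $s$.*

**PROOF** Put $m=\lfloor c_4/(\delta+\ell\rho+1/T)\rfloor$ with a small constant $c_4\le c_0$. If $m=0$, then (21) follows from $\Gamma\le L$. So let $m\ge1$. We use the notation of Lemma 2 for one block, whose first index is relabeled as zero.

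**LEMMA 5** *For every realization,*

$$\sum_{0\le j<i\le m}p_{ji}|x^j-x^i|^2\le C\rho^2m\mu\|v\|^2.$$

**PROOF** Let $S_u$ replace each term of a sequence by the sum of the preceding $u$ terms. For $0\le i\le m$,

$$x^{\max(i-u,0)}-x^i=\rho\,\big(S_u(\mu+D)v\big)^i.$$

For $1\le u\le m$, the modulus of the symbol of $S_u(\mu+D)$ is at most

$$\min\left(u,\frac2{|1-\zeta|}\right)\left(\mu+|1-\zeta|^\beta\right)\le3u^\alpha.$$

Write $p_{0i}=k_m+\sum_{i\le u<m}(k_u-k_{u+1})$. The sum in the lemma is then at most

$$9\rho^2\|v\|^2\Big[\sum_{1\le u<m}(k_u-k_{u+1})u^{2\alpha}+k_mm^{2\alpha}\Big].$$

By summation by parts and (9), the bracket is at most $Cm^\alpha=Cm\mu$. □

Identity (13) holds for every realization. Weak convexity gives

$$E\,d_{ji}\ge-\tfrac\ell2E|x^j-x^i|^2,\qquad j<i.$$

Let $y$ be a function of $x^0$, and put $\Phi(y)=f(y)+\ell|y-x^0|^2$. Then, for $0\le i\le m$,

$$E\,d_{0i}\ge E\left[f(x^0)-\Phi(y)-\langle g^i,x^0-y\rangle-\ell|x^i-x^0|^2\right].$$

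In (13), use the second inequality with weight $k_m$, and the first for all remaining weights. By Lemma 5, the terms containing $|x^j-x^i|^2$ cost at most $C\ell\rho^2m\mu\,E\|v\|^2$. Since $\ell\rho m\le c_4$, this is absorbed by the first term of (10), multiplied by $\rho$.

Take $y=x^0+t(\hat x^0-x^0)$ with $0\le t\le1$. The function $\Phi$ is $\ell$-strongly convex with minimum point $\hat x^0$. Hence

$$f(x^0)-\Phi(y)\ge t\ell\,|\hat x^0-x^0|^2/2\ge0.$$

Treat the term with $G$ as in Lemma 2, using the second term of (10), and divide by $K$. This gives

$$\sum_{u=1}^m\pi_uEf(x^u)\le Ef(x^0)-\left(\frac{\theta t\ell}2-\frac{Ct^2}{\rho m}\right)E|\hat x^0-x^0|^2+C\rho L^2m^\alpha.$$

Choose $t=\theta\ell\rho m/(4C)$, which is at most one for small $c_4$. It follows that for every index $a$ there is a nonrandom $a'\in(a,a+m]$ with

$$Ef(x^{a'})\le Ef(x^a)-c\rho m\,E\,\Gamma(x^a)^2+C\rho L^2m^\alpha.$$

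Summing $\lfloor T/m\rfloor\ge T/(2m)$ successive inequalities of this kind proves (21).

For the converse, first let $\delta\ge\rho$ and take the example of Theorem 2, which has the form (17). For $x=x^s$, the point $\hat x$ lies in the initial level set. Therefore

$$c\delta^{\beta/2}\le f(x)-f^*\le|x-\hat x|+\Gamma(x)\,|\hat x-x^*|\le\tfrac32\Gamma(x).$$

Now let $\delta<\rho$. Apply Lemma 4 with $M=\lceil1/\rho\rceil$, and put $f(x)=\max_i\langle g_i,x\rangle$. This function has its minimum value zero at the origin. By b) and c), the points $x^j=\rho z_j$ form a run with $H^j=A$.

The map $x\mapsto\hat x$ is nonexpansive and fixes the origin. So for $x=x^j$ we have $|\hat x|\le|x|\le C\rho^{\beta/2}$. With $\bar g$ from e),

$$c\rho^\beta-C\rho^{\beta/2}\Gamma(x)\le\langle\bar g,\hat x\rangle\le f(\hat x)\le\Gamma(x)\,|\hat x|\le C\rho^{\beta/2}\Gamma(x).$$

Hence $\Gamma(x)\ge c\rho^{\beta/2}$. □

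If $\rho$ has order $T^{-1/(1+\beta)}$ and $\delta=O(\rho)$, the right side of (21) is $O(T^{-\beta/(1+\beta)})$. For symmetric matrices this is the rate $T^{-1/2}$ of [7].
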